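# Optimal Data-Dependent Complexities for Transductive Learning

Claude

*Autonomous unpublished manuscript*

### How Tight Can a Computable Risk Bound Be?

**Abstract.** A transductive learner receives $m$ labelled training points and $u\ge m$ unlabelled test points. The smallest penalty that a uniform risk bound can carry is the largest amount $\varepsilon$ by which test error exceeds training error over the hypothesis class. This amount depends on the hidden labels. For every bounded loss with finitely many labels, we determine how closely a valid bound computed from the data can approach it. For $\varepsilon\gtrsim m^{-1/2}$, the factor lost is $\min\{\kappa(\varepsilon),u/m\}$, up to a logarithm of this quantity, where $\kappa$ is an explicit condition number of the loss. For large test sets, the best computable bound has order $\varepsilon$ in binary classification, $\varepsilon^{2/3}$ (up to a logarithm) for the squared loss, and $\varepsilon^{1/2}$ in multiclass classification. For the binary loss we give a label-sensitive version of Permutational Rademacher Complexity that is tight in expectation within a factor of 25, for every class and every labelling. Bounds that ignore the test inputs must lose a factor of order $u/m$.

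**Keywords:** Transductive Learning, Rademacher Complexity, Data-Dependent Risk Bounds, Empirical Processes, Lower Bounds

## 1 Introduction

Data-dependent complexity measures [1, 2, 15] were introduced to replace worst-case penalties by penalties that reflect the problem at hand. They lead to bounds of the form
$$\mathrm{err}_u(h)\le \mathrm{err}_m(h)+U\quad\text{for all }h\in\mathcal H,\tag{1}$$
where $\mathrm{err}_u$ and $\mathrm{err}_m$ are the test and training errors and $U$ is computed from the data. We work in Vapnik's distribution-free transductive setting [20]. A fixed population of $N=m+u$ labelled points is split at random, and the learner sees all the inputs together with the $m$ training labels.

Inequality (1) holds exactly when $U$ is at least
$$\Delta=\sup_{h\in\mathcal H}\bigl(\mathrm{err}_u(h)-\mathrm{err}_m(h)\bigr).$$
An ideal complexity measure would therefore be valid and of the order of $\Delta$, for every class and every labelling. We ask when such a measure exists, and what can be achieved when it does not.

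**Previous work.** El-Yaniv and Pechyony [9] proved bounds of the form (1) using Transductive Rademacher Complexity, which for the binary loss does not depend on the labels. Tolstikhin, Zhivotovskiy and Blanchard [19] introduced Permutational Rademacher Complexity (PRC). They showed that for $m=u$ its expectation lies between $\mathbb E\Delta$ and $2\mathbb E\Delta$, and they pointed to its sensitivity to the labels as a property worth exploiting. This answers our question when the two samples are interchangeable. When $u\gg m$, however, symmetrized complexities also charge for hypotheses whose training error is too *large*, and these play no role in (1). Localized transductive bounds [18, 22] give fast rates under variance conditions, which is a different goal from tightness on every labelling.

Unlabelled data have been used to learn through covers [6], to estimate many expectations at once [7, 12], and to bound the risk of a trained predictor [3, 10, 13]. Dughmi and Pour [8] study error rates that can be certified from unlabelled samples. Gastpar et al. [11] show that bounds for the output of an algorithm cannot be uniformly tight in overparameterized settings. To our knowledge, the best possible penalty in (1) has not been determined.

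**Summary of our results.** We attach to the loss a condition number $\kappa(\varepsilon)$. It measures how far two predictions that are nearly equivalent under one label can differ under another. Our main result (Theorem 3) is a valid computable bound of order $\varepsilon\min\{\kappa(\varepsilon),u/m\}$, where $\varepsilon=\mathbb E\Delta+m^{-1/2}$ is not known in advance. No valid bound improves the factor $\min\{\kappa(\varepsilon),u/m\}$ by more than its logarithm (Theorem 4). In particular, a complexity measure that is always tight up to a constant exists if and only if $\kappa(0)<\infty$.

For the binary loss we also give a simple measure with this property, the *anchored PRC* (Theorem 1). It uses the test inputs, and this is unavoidable (Theorem 5).

## 2 Notations

Throughout, $m$ is even, $2\le m\le u$ and $N=m+u$. The letter $C$ denotes universal constants. The inputs $x_1,\dots,x_N$ are fixed, and functions on the population are vectors in $\mathbb R^N$. We write $\bar f(B)$ for the average of $f$ over $B\subseteq[N]$, and $Pf=\bar f([N])$. The training set $S$ is a uniform $m$-subset of $[N]$. For a bounded class $F\subset\mathbb R^N$, put
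$$\Gamma(f)=\bar f(S^c)-\bar f(S)=\frac Nu\bigl(Pf-\bar f(S)\bigr),\qquad D(F)=\mathbb E\sup_{f\in F}\Gamma(f).$$
The functional $D$ is nonnegative and subadditive. In general $D(F)\ne D(-F)$.

The label set $\mathcal Y$ has $k<\infty$ elements. The prediction set $\mathcal A$ and the loss $\ell\colon\mathcal A\times\mathcal Y\to[0,1]$ are arbitrary. For a labelling $y\in\mathcal Y^N$, let $\ell_h^y(i)=\ell(h(x_i),y_i)$ and $F_y=\{\ell^y_h:h\in\mathcal H\}$. Thus $\Delta=\sup_{f\in F_y}\Gamma(f)$. We set
$$D(y)=D(F_y),\qquad \varepsilon_y=D(y)+m^{-1/2}.$$

A *statistic* is a function of the class, the inputs, the set $S$ and the labels on $S$. A *certificate* is a statistic $U$ such that $\mathbb P\{\Delta\le U\}\ge0.9$ for every labelling.

**Definition 1 (Rademacher complexity and PRC [2, 19]).** Let $\sigma_i$ be independent uniform signs, and let $(S_1,S_2)$ be a uniform split of $S$ into halves. Then
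$$\hat R(F,S)=\frac2m\mathbb E_\sigma\sup_{f\in F}\sum_{i\in S}\sigma_if(i),\qquad \hat Q(F,S)=\mathbb E_{S_1,S_2}\sup_{f\in F}\bigl(\bar f(S_1)-\bar f(S_2)\bigr).$$
We write $R(F)=\mathbb E\hat R(F,S)$.

We use three known facts.

* **Comparison** [19, Theorem 3]. We have $\hat Q(F,S)\le3\hat R(F,S)$.
* **Contraction** [17]. Applying an $L$-Lipschitz map to each coordinate increases $\hat R$ by at most the factor $L$. The map may depend on the coordinate.
* **Bounded differences** (a weak form of [9, Lemma 2]). If exchanging a point of $S$ with a point of $S^c$ changes $Z(S)$ by at most $c$, then with probability at least $1-\delta$,
$$Z\le\mathbb EZ+c\sqrt{m\log(1/\delta)/2}.\tag{2}$$

Our results involve the following three quantities.

**Definition 2 (Anchored PRC).** Let $y^\circ$ minimize $D(\cdot)$ over $\mathcal Y^N$. The *anchored PRC* is
$$\hat Q^\circ=D(y^\circ)+\hat Q\bigl(\{\ell_h^y-\ell_h^{y^\circ}:h\in\mathcal H\},S\bigr).$$

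The anchor $y^\circ$ is determined by the class and the inputs, so $\hat Q^\circ$ is a statistic. Only training points whose labels disagree with the anchor contribute to its second term.

**Definition 3 (Relaxed Rademacher complexity).**
$$\tilde R(F)=\inf\Bigl\{\sup_{f\in F}P|f-v_f|+R(\{v_f:f\in F\})\Bigr\},$$
where the infimum is over all choices of surrogates $v_f\in\mathbb R^N$.

**Definition 4 (Condition number).** For $L\ge1$, let
$$\omega(L)=\sup_{a,a'\in\mathcal A,\ b,b'\in\mathcal Y}\Bigl(|\ell(a,b)-\ell(a',b)|-L\,|\ell(a,b')-\ell(a',b')|\Bigr).$$
The *condition number of the loss at scale $\varepsilon\ge0$* is
$$\kappa(\varepsilon)=\min\{L\ge1:\omega(L)\le L^2\varepsilon\},\qquad\min\emptyset=\infty.$$

The function $\omega$ is continuous and nonincreasing, with values in $[0,1]$. Hence $\kappa$ is nonincreasing, $\kappa(\varepsilon)\le\max\{1,\varepsilon^{-1/2}\}$, and
$$\kappa(\varepsilon/c)\le\sqrt c\,\kappa(\varepsilon)\quad\text{for }c\ge1.\tag{3}$$
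In particular, $\varepsilon\kappa(\varepsilon)$ is nondecreasing.

## 3 Symmetrization and Comparison Results

We first record what remains of the two-sided inequality of [19] when $u>m$.

**Lemma 1.** *For every bounded class $F$,*
$$D(F)\le\mathbb E\hat Q(F,S)\le\min\Bigl\{2D(F)+2D(-F),\ \frac{2N}mD(F)\Bigr\}.$$

*Proof.* See Sect. 5.1.

The order $N/m$ cannot be improved. Take the binary loss, distinct inputs, and all classifiers with at most $m$ negative values. If all labels are positive, then $D(y)=m/u$. If all labels are negative, then $D(y)=1$. PRC equals $1$ in both cases. Anchoring removes this defect.

**Theorem 1.** *Let $\mathcal Y=\{-1,1\}$, $\mathcal A\subseteq[-1,1]$ and $\ell(a,b)=(1-ab)/2$. For every class and every labelling,*
$$D(y)\le\mathbb E\hat Q^\circ\le25\,D(y).$$
*Moreover, with probability at least $1-\delta$, inequality (1) holds with $U=\hat Q^\circ+3\sqrt{2\log(2/\delta)/m}$.*

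*Proof.* See Sect. 5.2.

For general losses we need a desymmetrization inequality whose constant does not depend on $u/m$.

**Theorem 2.** *Every $F\subseteq[0,1]^N$ satisfies $\tilde R(F)\le C\bigl(D(F)+m^{-1/2}\bigr)$.*

*Proof.* See Sect. 5.3.

This tool is a quantitative relative of the Vapnik–Chervonenkis criterion for one-sided uniform convergence [21]. We derive it from the Bernoulli theorem of Bednorz and Latała [4], in the form given by Liu and Zadik [16]. The averaging step is adapted from Bednorz and Martynek [5], and the multiscale and minimax steps follow the scheme of [16, Sect. 5].

## 4 Optimal Transductive Risk Bounds

The surrogates of Theorem 2 depend on the whole labelling, so the learner cannot use them directly. Our main result replaces them by surrogates built from the inputs alone.

**Theorem 3.** *For every loss, class and $\delta\in(0,1)$ there is a statistic $U$ such that, for every labelling $y$, with probability at least $1-\delta$,*
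$$\Delta\le U\le C\varepsilon_y\min\Bigl\{\kappa(\varepsilon_y/k),\frac um\Bigr\}+C\sqrt{\frac{\log(2/\delta)}m}.\tag{4}$$
*There are also statistics $\widehat{\mathrm{err}}(h)$ and $w$ such that, for every $y$, each of the following holds with probability at least $1-\delta$:*
$$\sup_{h\in\mathcal H}\bigl|\mathrm{err}_u(h)-\widehat{\mathrm{err}}(h)\bigr|\le w,\tag{5}$$
$$w\le C\min\Bigl\{\varepsilon_y\kappa(\varepsilon_y/k),\ \kappa(0)\min_{z\in\mathcal Y^N}\varepsilon_z\Bigr\}+4\sqrt{\frac{\log(1/\delta)}m}.\tag{6}$$

*Proof.* See Sect. 5.4.

By (3), $\kappa(\varepsilon/k)\le\sqrt k\,\kappa(\varepsilon)$. The next result therefore shows that (4) is nearly optimal for each individual loss.

**Theorem 4.** *Let the inputs be distinct and let $m\varepsilon^2\ge C$.*

*(a) Suppose that $1\le L<\kappa(\varepsilon)$ and $L\le u/m$. There is a finite class such that, for every certificate $U$, some labelling $y$ satisfies*
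$$D(y)\le\varepsilon\qquad\text{and}\qquad\mathbb P\Bigl\{U\ge\frac{\varepsilon L}{192\log(eL)}\Bigr\}\ge\frac12.$$

*(b) Suppose that two predictions have equal losses under one label, and losses differing by $d\ge\varepsilon$ under another. Put $L=\sqrt{d/\varepsilon}$. If $u/m\ge L\log(eL)$, the same conclusion holds with the threshold $\sqrt{d\varepsilon}/96$.*

Without the test inputs, even the binary loss incurs the full factor $u/m$.

**Theorem 5.** *Let $K=u/m\ge2$ and $m\ge CK^4$. There are a class of binary classifiers and a family of populations with the following property. Suppose that $U$ depends only on the labelled training sample and that $\mathbb P\{\Delta\le U\}\ge0.9$ on each population. Then on one of the populations,*
$$\mathbb E\Delta\le64K^{-3}\qquad\text{and}\qquad\mathbb P\{U\ge K^{-2}/4\}\ge1/2.$$

*Proof.* Theorems 4 and 5 are proved in Sect. 5.5.

**Corollary 1.** *Fix a loss. Certificates that are $O(\varepsilon_y)$ with probability at least $0.9$, for all classes, sample sizes and labellings, exist if and only if $\kappa(0)<\infty$. If $\mathcal A$ is finite and $\kappa(0)=\infty$, the best attainable order is exactly $\sqrt{\varepsilon_y}$.*

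*Proof.* The upper bounds follow from (4). If $\kappa(0)=\infty$, then $\omega(L)>0$ for all $L$, so $\kappa(\varepsilon)\to\infty$ as $\varepsilon\to0$. Theorem 4(a) then excludes a constant factor. For finite $\mathcal A$, the equality $\kappa(0)=\infty$ forces a pair of predictions as in Theorem 4(b). ∎

We close the section with some comments.

1. When the test set may be arbitrarily large, the best order that can be certified on labellings with $D(y)\le\varepsilon$ is given in the table. Losses are rescaled to $[0,1]$, and constants may depend on the loss. The second row uses $\omega(L)=\int_0^1q\bigl((1-t)^{q-1}-Lt^{q-1}\bigr)_+dt\asymp L^{-1/(q-1)}$.

| Loss | Order of $\kappa(\varepsilon)$ | Best certificate |
|---|---|---|
| binary; logistic with bounded scores | $1$ | $\varepsilon$ |
| $\lvert a-b\rvert^q$ with $a\in[0,1]$, $b\in\{0,1\}$, $q>1$ | $\varepsilon^{-(q-1)/(2q-1)}$ | $\varepsilon^{q/(2q-1)}$, up to $\log(1/\varepsilon)$ |
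| zero-one with $k\ge3$; hinge on $[-2,2]$ | $\varepsilon^{-1/2}$ | $\varepsilon^{1/2}$ |

2. If $\kappa(0)<\infty$, one easy labelling makes all labellings easy. By (5) and (6), minimizing $\widehat{\mathrm{err}}$ gives excess test risk of order $\min_z\varepsilon_z$ at fixed confidence, whatever the true labels are.

3. By Lemma 1 and Theorem 5, the worst-case factor lost by PRC is optimal among measures that use only the training sample. Theorem 1 gains a factor of order $u/m$ over all such measures.

4. The statistics involve optimization over all labellings, and we make no claim of computational efficiency. Because of the term $m^{-1/2}$, our risk bounds do not address fast rates. We also do not know the exact role of the logarithm in Theorem 4(a).

## 5 Full Proofs

### 5.1 Proof of Lemma 1

For the first inequality we argue as in [19]. Choose $m/2$ points at random from each of $S^c$ and $S$, and apply Jensen's inequality. The resulting pair of sets has the law of $(S_1,S_2)$.

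For the second, let $s(n)=\mathbb E\sup_f\sum_{i\in B_n}(Pf-f(i))$, where $B_n$ is a uniform $n$-subset. Then $s(m)=(mu/N)D(F)$. For $n\le n'$, take nested uniform subsets $B_n\subseteq B_{n'}$. Conditioning on each of them in turn, Jensen's inequality gives
$$s(n')\le\frac{n'}ns(n),\qquad s(n)\le\frac{N-n}{N-n'}s(n').$$
Hence $s(m/2)\le mD(F)$ and $s(N-m/2)\le uD(F)$. Passing to complements exchanges $F$ and $-F$, so also $s(N-m/2)\le mD(-F)$. Adding and subtracting $Pf$ in the definition of PRC gives
$$\mathbb E\hat Q(F,S)\le\frac2m\bigl(s(m/2)+s(N-m/2)\bigr),$$
and both bounds follow. ∎

### 5.2 Proof of Theorem 1

Let $G=\{\ell_h^y-\ell_h^{y^\circ}:h\in\mathcal H\}$. Subadditivity and Lemma 1 give $D(y)\le D(y^\circ)+D(G)\le\mathbb E\hat Q^\circ$.

Put $F=F_y-1/2$, $B=\{i:y_i\ne y_i^\circ\}$ and $s=1_{B^c}-1_B$. Then
$$D(F)=D(y),\qquad D(sF)=D(y^\circ),\qquad G=\{2f1_B:f\in F\}.$$
Let $a_f$ and $b_f$ be the averages of $f$ over $B^c$ and $B$, with an empty average equal to zero. Write $\Pi f=a_f1_{B^c}+b_f1_B$ and $f^0=f-\Pi f$. We treat the two parts separately.

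Let $\gamma=\mathbb E\,\Gamma(1_B)_+$. Since $\Gamma(1_B)$ is centred, every bounded real family $(c_f)$ satisfies
$$\mathbb E\sup_fc_f\Gamma(1_B)=\gamma\operatorname{osc}(c),\qquad\text{where }\operatorname{osc}(c)=\sup_fc_f-\inf_fc_f.$$
The conditional expectation of $\Gamma(f)$ given $|S\cap B|$ is $\Gamma(\Pi f)=(b_f-a_f)\Gamma(1_B)$. By Jensen's inequality,
$$D(-\Pi F)=D(\Pi F)=\gamma\operatorname{osc}(b-a)\le D(y).\tag{7}$$
The same argument for $sF$ gives $\gamma\operatorname{osc}(b+a)\le D(y^\circ)$. Thus $2\gamma\operatorname{osc}(b)\le D(y)+D(y^\circ)$.

By (7) and subadditivity, $D(\{f^0\})\le2D(y)$. The conditional expectation of $\Gamma(f^0)$ given the set $S\cap B$ is $\Gamma(f^01_B)$, so $D(\{f^01_B\})\le2D(y)$. Applied to $sF$, this inequality reads $D(\{-f^01_B\})\le2D(y^\circ)$.

Since $f1_B=f^01_B+b_f1_B$, we obtain
$$D(G)+D(-G)\le6\bigl(D(y)+D(y^\circ)\bigr).$$
Lemma 1 and $D(y^\circ)\le D(y)$ now give $\mathbb E\hat Q^\circ\le25D(y)$. For the risk bound, apply (2) to $\Delta$ with $c=2/m$ and to $-\hat Q(G,S)$ with $c=4/m$. ∎

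### 5.3 Proof of Theorem 2

Let $c_r(t)=\min\{1,t^2/r^2\}$, and let $I$ denote mutual information.

**Theorem 6 ([16, Theorem 2.1]).** *There is a universal constant $C_0$ such that every finitely supported law $\nu$ on $\mathbb R^N$ satisfies*
$$\int_0^\infty\inf\Bigl\{I(T;T')+\mathbb E\sum_ic_r(T_i-T_i')\Bigr\}dr\le C_0\max\mathbb E\langle\sigma,T\rangle.$$
*The infimum is over couplings of $T\sim\nu$ and $T'\sim\nu$. The maximum is over couplings of $T\sim\nu$ with a uniform sign vector $\sigma$.*

By passing to a fine net in the supremum norm, we may assume that $F$ is finite. Fix a law $\nu$ on $F$. For independent $T,T'\sim\nu$ and weights $z\in\mathbb R_+^N$, define
$$\Phi_z(r)=-\mathbb E_T\log\mathbb E_{T'}\exp\Bigl(-\sum_iz_ic_r(T_i-T_i')\Bigr).$$
Write $\Phi$ when all the weights equal $p=m/N\le1/2$.

**Step 1: bounding the integral of $\Phi$.** Let $\zeta_i$ be independent Bernoulli variables with mean $2p$. Given $\zeta$, apply Theorem 6 to the law of $(\zeta_iT_i)_i$. By the Gibbs variational principle, its integrand is at least $\Phi_\zeta(r)$. We can therefore couple $T$ and $\sigma$, conditionally on $\zeta$, so that
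$$\int_0^\infty\Phi_\zeta(r)\,dr\le C_0\,\mathbb E\Bigl[\sum_i\zeta_i\sigma_iT_i\Bigm|\zeta\Bigr].$$

Each of $T$ and $\sigma$, taken separately, is independent of $\zeta$. Hence the variables $\xi_i=\zeta_i(1-\sigma_i)/2$ are independent Bernoulli variables with mean $p$, and
$$\frac12\mathbb E\sum_i\zeta_i\sigma_iT_i=\mathbb E\sum_i(p-\xi_i)T_i\le\mathbb E\sup_{f\in F}\sum_i(p-\xi_i)f(i)\le mD(F)+\sqrt m.$$
For the last inequality, turn $\{i:\xi_i=1\}$ into a uniform $m$-subset by adding or deleting random points. The expected number of changes is at most $\sqrt m$.

For $t\in[0,1]$ we have $\mathbb Ee^{-\zeta_it}\le e^{-pt}$, so Jensen's inequality gives $\mathbb E\Phi_\zeta\ge\Phi$. Put $r_j=2^{-j}$. Since $\Phi$ is nonnegative and nonincreasing,
$$J:=\sum_{j\in\mathbb Z}r_j\Phi(r_j)\le2\int_0^\infty\Phi(r)\,dr\le4C_0\bigl(mD(F)+\sqrt m\bigr).\tag{8}$$

**Step 2: surrogates for a fixed law.** Fix integers $j_0<0<j_1$ and set $T^{j_0}=0$. Given $T$, draw $T^j$ for $j_0<j\le j_1$ independently, with
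$$\mathbb P\{T^j=t\mid T\}\ \propto\ \nu(t)\exp\Bigl(-p\sum_ic_{r_j}(T_i-t_i)\Bigr).$$
Let $I_j=I(T;T^j)$ and $d_j=p\,\mathbb E\sum_ic_{r_j}(T_i-T_i^j)$. The mean relative entropy of this kernel with respect to $\nu$ equals $\Phi(r_j)-d_j$. Thus $I_j+d_j\le\Phi(r_j)$ for $j>j_0$. Also, $I_{j_0}=0$ and $d_{j_0}\le m/r_{j_0}^2$.

Let $W^j$ be the vector $(T^j-T^{j-1})/(3r_j)$ with its coordinates clipped to $[-1,1]$. Put
$$V=\sum_{j_0<j\le j_1}3r_jW^j,\qquad v_f=\mathbb E[V\mid T=f].$$

Fix $i$, and let $j$ be the first index with $|T_i-T_i^j|>r_j$. No clipping occurs in coordinate $i$ before this index. Hence $|T_i-V_i|\le r_{j-1}+6r_j=8r_j$, while $c_{r_j}(T_i-T_i^j)=1$. If there is no such index, then $|T_i-V_i|\le r_{j_1}$. Averaging over $i$ gives
$$\mathbb E\,P|T-v_T|\le r_{j_1}+8J/m.\tag{9}$$

Next let $Y=(\sigma_i1_{\{i\in S\}})_i$, with fresh signs independent of $S$. For $\|t\|_\infty\le1$, Maclaurin's inequality gives
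$$\mathbb Ee^{\langle t,Y\rangle}=\mathbb E\prod_{i\in S}\cosh t_i\le(P\cosh t)^m\le e^{p\|t\|_2^2}.$$
We also have
$$(W_i^j)^2\le c_{r_j}(T_i-T_i^j)+c_{r_{j-1}}(T_i-T_i^{j-1}).$$
This is immediate if either term on the right equals one, and otherwise it follows from convexity of the square.

Take any coupling of $T$ and $Y$, and generate the $T^j$ independently of $Y$ given $T$. By data processing and conditional independence, $I(W^j;Y)\le I_j+I_{j-1}$. The Donsker–Varadhan inequality therefore yields
$$\mathbb E\langle W^j,Y\rangle\le I(W^j;Y)+p\,\mathbb E\|W^j\|_2^2\le I_j+d_j+I_{j-1}+d_{j-1}.$$
Summing over $j$, we find that every coupling satisfies
$$\mathbb E\langle v_T,Y\rangle=\mathbb E\langle V,Y\rangle\le\frac92J+\frac{3m}{2r_{j_0}}.\tag{10}$$

**Step 3: one choice for all laws.** By definition,
$$\tilde R(F)=\inf_v\max_{\nu_1,\pi}\Bigl\{\mathbb E_{f\sim\nu_1}P|f-v_f|+\frac2m\mathbb E_{(f,Y)\sim\pi}\langle v_f,Y\rangle\Bigr\}.$$
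Here $\nu_1$ is a law on $F$, and $\pi$ is a joint law with the prescribed marginal for $Y$. The expression is continuous, convex in $v$ and affine in $(\nu_1,\pi)$, which ranges over a compact convex set. By the minimax theorem, we may choose $v$ after $(\nu_1,\pi)$.

Let $\pi'$ be the equal mixture of $\pi$ and $\nu_1\otimes\mathrm{law}(Y)$, and apply Step 2 to its first marginal $\nu$. We have $\nu_1\le2\nu$. Since $\mathbb EY=0$, we also have $\mathbb E_\pi\langle v_f,Y\rangle=2\mathbb E_{\pi'}\langle v_f,Y\rangle$. Letting $j_0\to-\infty$ and $j_1\to\infty$ in (9) and (10) gives $\tilde R(F)\le34\sup_\nu J/m$. Inequality (8) completes the proof. ∎

### 5.4 Proof of Theorem 3

The learner does not know the true labelling, but can list all labellings of a given complexity. The following lemma, an instance of the optimal design argument of Kiefer and Wolfowitz [14], summarizes this list by one distribution.

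**Lemma 2.** *Every nonempty $\mathcal G\subseteq\mathcal Y^N$ carries a law $\mu$ whose marginals $q_i(b)=\mu\{z:z_i=b\}$ satisfy $\sum_i1/q_i(y_i)\le kN$ for all $y\in\mathcal G$.*

*Proof.* Let $E$ be the set of pairs $(i,b)$ that occur in some member of $\mathcal G$. Choose $\mu$ to maximize $\sum_{(i,b)\in E}\log q_i(b)$. At the maximum, all these marginals are positive. The derivative towards the point mass at $y$ equals $\sum_i1/q_i(y_i)-|E|$, and it is nonpositive. ∎

**Construction.** Fix integers $j,l\ge0$ and put $\alpha=2^j/\sqrt m$ and $L=2^l$. Let $\mathcal G=\{z:\tilde R(F_z)<\alpha\}$, and discard the pair $(j,l)$ if this set is empty. For each $z\in\mathcal G$, choose $V^z=\{v_h^z:h\in\mathcal H\}$ with
$$\sup_hP|\ell_h^z-v_h^z|+R(V^z)\le\alpha.\tag{11}$$
Take $\mu$ from Lemma 2, and call the pair $(i,b)$ *rare* if $q_i(b)<1/L$.

For a pair that is not rare, we recover the loss by importance weighting. For a rare pair, we infer it from the loss under another label, using the Lipschitz envelope
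$$\varphi_{b',b}(t)=\inf_{a\in\mathcal A}\bigl\{\ell(a,b)+L|t-\ell(a,b')|\bigr\}.$$
By the definition of $\omega$, for every $a\in\mathcal A$,
$$0\le\ell(a,b)-\varphi_{b',b}(\ell(a,b'))\le\omega(L).\tag{12}$$
Define the $L$-Lipschitz maps
$$\psi^z_{i,b}(t)=\begin{cases}t\,1_{\{z_i=b\}}/q_i(b)&\text{if }(i,b)\text{ is not rare},\\ \varphi_{z_i,b}(t)&\text{if }(i,b)\text{ is rare}.\end{cases}$$
Let $g_h(i,b)$ be $\mathbb E_{z\sim\mu}\psi^z_{i,b}(v_h^z(i))$, clipped to $[0,1]$. No true label has been used so far.

For the true labelling $y$, write $g_h^y(i)=g_h(i,y_i)$, and let $\chi(i)$ indicate that $(i,y_i)$ is rare. Define the statistics
$$\widehat{\mathrm{err}}_{j,l}(h)=\overline{g_h^y}(S),\qquad w_{j,l}=11L\alpha+\omega(L)\bar\chi(S)+\sqrt{\frac{8\log(1/\delta)}m}.$$
Finally, let $\widehat{\mathrm{err}}$ and $w$ correspond to a pair $(j,l)$ minimizing $w_{j,l}$. Such a pair exists because $w_{j,l}\to\infty$ as $j+l\to\infty$.

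**Proof of (5).** Here $y$ is arbitrary and need not belong to $\mathcal G$. The quantity $\mathbb E_\mu\psi^z_{i,b}(\ell_h^z(i))$ equals $\ell(h(x_i),b)$ if $(i,b)$ is not rare. Otherwise it is within $\omega(L)$ of this value, by (12). Therefore
$$|g_h^y(i)-\ell_h^y(i)|\le L\,\mathbb E_\mu|v_h^z(i)-\ell_h^z(i)|+\omega(L)\chi(i).$$
Averaging over $S^c$ and using $N/u\le2$, we get
$$\sup_h\bigl|\mathrm{err}_u(h)-\widehat{\mathrm{err}}_{j,l}(h)\bigr|\le2L\,\mathbb E_\mu\sup_hP|v_h^z-\ell_h^z|+\omega(L)\bar\chi(S)+Z,\tag{13}$$
where $Z=\sup_h|\Gamma(g_h^y)|+\omega(L)\Gamma(\chi)$.

Let $G=\{g_h^y:h\in\mathcal H\}$. Contraction and convexity give $R(G)\le L\,\mathbb E_\mu R(V^z)$. For a fixed $g\in G$,
$$\operatorname{Var}\Gamma(g)=\frac{N^2\,P(g-Pg)^2}{mu(N-1)}\le\frac1m.$$
Lemma 1 and the comparison inequality now give
$$\mathbb EZ\le D(G)+D(-G)+\mathbb E|\Gamma(g)|\le6L\,\mathbb E_\mu R(V^z)+m^{-1/2}.$$

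Apply (2) to $Z$ with $c=4/m$ and failure probability $\delta2^{-j-l-2}$. By (11), the right side of (13) is then at most
$$6L\alpha+\omega(L)\bar\chi(S)+\frac{1+\sqrt{8(j+l+2)\log2}}{\sqrt m}+\sqrt{\frac{8\log(1/\delta)}m}.$$
The third term is at most $5\cdot2^{j+l}/\sqrt m=5L\alpha$, so the whole expression is at most $w_{j,l}$. A union bound over $(j,l)$ proves (5).

**Proof of (6).** Let $\alpha$ be the smallest grid value exceeding $\tilde R(F_y)$. Then $y\in\mathcal G$, and $\alpha\le C\varepsilon_y$ by Theorem 2. Put $\kappa=\kappa(\varepsilon_y/k)$ and choose $L=2^l\in[\kappa,2\kappa)$. Lemma 2 gives $P\chi\le k/L$, so
$$\omega(L)P\chi\le\frac{\kappa^2\varepsilon_y}k\cdot\frac k\kappa=\kappa\varepsilon_y.$$
By (2), $\bar\chi(S)\le P\chi+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. This gives the first term of the minimum in (6).

For the second term, suppose that $\kappa(0)<\infty$. Let $\alpha$ be the smallest grid value for which $\mathcal G$ is nonempty, and take $L\in[\kappa(0),2\kappa(0))$. Then $\alpha\le C\min_z\varepsilon_z$ and $\omega(L)=0$.

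**Proof of (4).** Use the construction with $\delta/5$ in place of $\delta$. Put $t=\sqrt{2\log(5/\delta)/m}$ and
$$U_1=\sup_h\bigl(\widehat{\mathrm{err}}(h)-\mathrm{err}_m(h)\bigr)+w,\qquad U_2=\hat Q(F_y,S)+2t.$$
With probability at least $1-\delta$, inequalities (5) and (6) hold together with $\Delta\le D(y)+t$ and $|\hat Q(F_y,S)-\mathbb E\hat Q(F_y,S)|\le t$. On this event, using Lemma 1 for $U_2$,
$$\Delta\le U_1\le D(y)+t+2w,\qquad\Delta\le U_2\le\frac{4u}mD(y)+3t.$$
Thus $U=\min\{U_1,U_2\}$ satisfies (4). ∎

### 5.5 Proofs of Theorems 4 and 5

We construct a list of labellings on which the class overfits badly. A random member of the list is indistinguishable, on the training set, from a fresh random labelling, on which the class overfits much less.

**Lemma 3.** *Fix predictions $a,a'$ and two labels, called $0$ and $1$. Put $d_b=\ell(a',b)-\ell(a,b)$ and assume $d_1>0$. Let $L\ge1$, $0<\eta\le1/L$ and $s>1$. Set $\tau=d_1\eta$, $\lambda=\log(eL)$ and*
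$$\rho=\frac\tau{\log s}\Bigl(\frac{s-1}L+\frac{4\lambda m}u\Bigr)+|d_0|\eta(2+4\lambda).$$
*If $m\tau^2\ge C$, there is a finite class on $N$ distinct inputs with the following property. For every certificate $U$, some $y\in\{0,1\}^N$ satisfies $D(y)\le4\rho$ and $\mathbb P\{U\ge\tau/4\}\ge1/2$.*

*Proof.* Form $E\subseteq[N]$ by including each index independently with probability $\beta=L\eta$. Let $M=\lceil(eL)^{3\eta m}\rceil$. Since $\eta m\ge m\tau^2\ge C$, we have $\log M\le4\eta m\lambda$.

Given $E$, draw independent subsets $A_0,\dots,A_M$ of $E$, keeping each point independently with probability $1/L$. Put $y^j=1_{A_j}$. The class consists of all hypotheses that equal $a'$ on a subset $B$ of one of $A_1,\dots,A_M$, and equal $a$ elsewhere. The loss of such a hypothesis is
$$\ell(a,y_i)+d_{y_i}1_B(i).\tag{14}$$

*The listed labellings have a large gap.* Fix $S$ and $j\ge1$, and take $y=y^j$ and $B=A_j\setminus S$. The second term of (14) contributes $d_1|B|/u$ to $\Gamma$, and $|B|\sim\mathrm{Bin}(u,\eta)$. The contribution of the first term is centred and has variance at most $1/(2m)$. By the Chernoff and Chebyshev inequalities,
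$$\mathbb P\{\Delta<\tau/4\}\le e^{-\eta u/8}+\frac8{m\tau^2}.\tag{15}$$

*The fresh labelling has a small gap.* Take $y=y^0$. The first term of (14) is common to all hypotheses and does not affect $D(y)$. For $B\subseteq A_j$, the second term contributes to $\Gamma$ at most
$$d_1\frac{|(A_j\cap A_0)\setminus S|}u+|d_0|\cdot\begin{cases}|A_j\setminus S|/u&\text{if }d_0\ge0,\\ |A_j\cap S|/m&\text{if }d_0<0.\end{cases}$$
For fixed $S$, the three counts are binomial, with means $u\eta/L$, $u\eta$ and $m\eta$.

A binomial variable $X$ with mean $x$ satisfies $\mathbb Es^X\le e^{(s-1)x}$. Hence the maximum of $M$ such variables, independent or not, has expectation at most $((s-1)x+\log M)/\log s$. We apply this with the given $s$ to the first count, and with $s=e$ to the other two. The result is
$$\mathbb ED(y^0)\le\rho.\tag{16}$$

*The two cases look alike.* Given $E$ and $S$, let $\mathrm{TV}$ be the total variation distance between the empirical law of $A_1\cap S,\dots,A_M\cap S$ and the law of $A_0\cap S$. If $|E\cap S|\le2\beta m$, then $E\cap S$ has at most $(eL)^{2\eta m}$ subsets of size at most $2\eta m$. By the Cauchy–Schwarz inequality, these subsets contribute at most $\frac12\sqrt{(eL)^{2\eta m}/M}$ to the expectation of $\mathrm{TV}$. The remaining subsets contribute at most their total probability. Chernoff bounds for $|E\cap S|$ and $|A_0\cap S|$ therefore give
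$$\mathbb E\,\mathrm{TV}\le3e^{-\eta m/3}.\tag{17}$$

*Conclusion.* For large $C$, the right sides of (15) and (17) sum to at most $0.01$. By Markov's inequality we can fix $E,A_1,\dots,A_M$, and hence the class, so that
$$\mathbb E_{y^0}D(y^0)\le2\rho,\qquad\mathbb P_{j,S}\{\Delta<\tau/4\text{ under }y^j\}+\mathbb E_S\mathrm{TV}\le0.1,$$
where $j$ is uniform on $\{1,\dots,M\}$.

A certificate is valid for every $y^j$, and it sees the labels only on $S$. It follows that $\mathbb P_{y^0,S}\{U<\tau/4\}\le0.2$. By Markov's inequality, the labellings $y^0$ with $\mathbb P_S\{U<\tau/4\}>1/2$ have probability at most $0.4$. Those with $D(y^0)>4\rho$ have probability at most $0.5$. Some labelling belongs to neither set. ∎

*Proof of Theorem 4.* (a) Since $L<\kappa(\varepsilon)$, we have $\omega(L)>L^2\varepsilon$. So there are two predictions and two distinct labels with $d_1>L^2\varepsilon+L|d_0|$. Take $s=e$ and $\tau=\varepsilon L/(48\lambda)$. Then $\eta=\tau/d_1\le1/L$ and $\tau\ge\varepsilon/48$, so Lemma 3 applies. Using $|d_0|\le d_1/L$ and $m/u\le1/L$, we get $\rho\le12\tau\lambda/L=\varepsilon/4$.

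(b) Now $d_0=0$ and $d_1=d$. Take $s=e$ and $\tau=\varepsilon L/24$. Then $\eta=1/(24L)$ and $\rho\le6\tau/L=\varepsilon/4$. ∎

*Proof of Theorem 5.* Apply Lemma 3 to the loss $\ell(a,b)=0$, $\ell(a',b)=b$, with $L=K^2$, $\eta=K^{-2}$ and $s=K$. Then $\tau=K^{-2}$ and
$$\rho\le\frac\tau K\cdot\frac{1+4\log(eK^2)}{\log K}\le16K^{-3}.$$

We now move the labels into the inputs. For $z\in\{0,1\}^N$, consider the population with inputs $(i,z_i)$ and all labels $+1$. For each set $B$ in the construction, let $h_B(i,b)=-1$ if $i\in B$ and $b=1$, and let $h_B(i,b)=1$ otherwise. The binary loss of $h_B$ is $z_i1_B(i)$, which agrees with (14). A bound that uses only the training sample sees exactly $S$ and $z|_S$, so it is a certificate for the problem of Lemma 3. ∎
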